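\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\osc}{\mathrm{Osc}}
\newcommand{\Op}{O_{\prec}}
\newcommand{\sT}{\mathsf{T}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Feature Learning from Gradient Noise:\\ One-pass SGD in Overparametrized Two-layer Networks\\ Beyond the Kernel Regime}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kernel analyses of one-pass stochastic gradient descent (SGD) treat the accumulated gradient noise as an error and stop before it moves the weights. We show that on a longer stream this noise can find features that the mean gradient cannot see. We train a two-layer network of width $m$ with a smooth activation and small symmetric Gaussian initialization, using the quadratic loss, a constant step size $\eta$, and each sample once. The labels depend on a hidden direction $v\in\R^d$ and may be orthogonal to all polynomials of degree less than $k$, for arbitrarily large $k$. Under a condition on the second moment of the labels, almost all neurons align with $v$ at a sharp time of order $md\log d/\eta^2$. This takes polynomially many samples, with an exponent independent of $k$, whereas kernel methods and correlational query algorithms need resources $d^{\Omega(k)}$. The proof averages over three time scales and finds a monotone quantity for the resulting matrix flow.
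\end{abstract}

\section{Introduction}

The neural tangent kernel (NTK) \cite{jacot} explains why gradient methods succeed on wide networks whose weights barely move. Xu and Zhu \cite{xz} carried this theory to streaming data. They run one-pass SGD on a two-layer network with fixed outer weights and bound its prediction error through the spectrum of the NTK. In their bound the accumulated gradient noise is an error term, and the width must grow with the length of the stream. In their simulations, which use a constant step size, the distance from the initialization keeps increasing. What does the noise do to the weights once the stream is long compared with the width?

We study this question for labels that depend on the input only through its projection on an unknown direction $v$. Suppose the labels are orthogonal to all polynomials of degree less than $k$. The largest such $k$ is called the information exponent \cite{bgj}. A kernel method then needs about $d^k$ samples. Leaving the kernel regime is not expected to remove the dependence on $k$. Under the quadratic loss, the mean gradient involves the labels only through correlations $\E[y\phi(X)]$, and algorithms that use only such correlations have complexity $d^{\Omega(k)}$ \cite{dls,abm}. The known remedies reuse samples, change the loss, transform the labels, or engineer the network.

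We show that overparametrization and a long stream are enough to find $v$. Our contributions are the following.
\begin{itemize}
\item Let $\lambda=1-d\,\E[y^2\langle v,X\rangle^2]$, where $\E[y^2]=1$. If $\lambda>0$, the neurons pass from being nearly orthogonal to $v$ to being nearly parallel to $v$ around the time
\[
T_*=\frac{md\log d}{|\lambda|\,\sigma''(0)^2\,\eta^2}.
\]
If $\lambda<0$, then $v$ appears as the last singular vector of the weight matrix. The result allows a constant step size with polynomial width, or width linear in $d$ with a polynomially small step size. Either way, $T_*$ can be a polynomial in $d$ whose degree does not depend on $k$.
\item We derive a closed differential equation for the covariance of the neurons, valid at a constant step size and with errors polynomial in $d$. Because the size of the noise depends on the input, this equation has a rotational part. We compute the rotation and show that it cannot turn the top eigenvector away from $v$.
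\end{itemize}
The theorem concerns recovery of the feature. It does not cover ReLU or initial weights of unit variance, and a second stage is needed to turn the feature into a predictor (Remark \ref{rmk:scope}).

\paragraph{Notation}
We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_{\rm F}$ for the operator and Frobenius norms. Let $\{A,B\}=AB+BA$. Symmetric matrices carry the trace inner product, and $A\otimes B$ is the operator $Y\mapsto\langle B,Y\rangle A$. For a process $U_t$, let $\delta U=U_{t+1}-U_t$. Expectation given the initialization and the first $t$ samples is denoted by $\E_t$.

\section{Related Work}

\paragraph{Streaming data in the kernel regime.}
The analysis of \cite{xz} was extended to deep networks in \cite{xz2}, and optimal kernel rates for SGD were proved in \cite{ns,zhou}. These works take the width large compared with the number of steps. Their guarantees are therefore subject to the limits of kernel methods \cite{gmmm}. Here the number of steps exceeds the number of parameters.

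\paragraph{Learning a hidden direction.}
Online SGD on one neuron needs about $d^{k-1}$ samples \cite{bgj}. Smoothing the loss gives $d^{k/2}$ \cite{dngl}, which matches the correlational lower bound \cite{dls}. It is conjectured in \cite{abm} that the same kind of exponent governs online SGD on fully connected networks. Spectral methods applied to transformed labels avoid this barrier \cite{mm,dplb}, with far fewer samples than we use. Gradient methods can imitate such a transformation by reusing samples \cite{dandi,losw}, by updating the two layers in turn on the same sample \cite{tme}, or by using other losses \cite{jms}. Specially constructed networks can emulate general learning algorithms \cite{as}. Barzilai and Shamir \cite{bs} stress that query models do not describe the actual noise of SGD, and they develop lower bounds by other means. We know of no earlier proof that unmodified one-pass SGD with the quadratic loss aligns the neurons of a Gaussian-initialized two-layer network in polynomial time for every information exponent.

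\paragraph{Drift caused by gradient noise.}
Label noise moves SGD along a manifold of minimizers toward flatter points \cite{blanc,dml}. The closest work in method is that of Li, Wang and Arora \cite{lwa}, who build on \cite{katz}. They derive the limiting dynamics for a general noise covariance as $\eta\to0$ in fixed dimension, and show that label noise takes diagonal linear networks out of the kernel regime. Our drift is of the type they identify, and is likewise given by a Lyapunov equation. Escape from the lazy regime in two-layer linear networks is studied in \cite{zhang}. In those examples the mean gradient fits the target and the noise selects among the fits. In our setting the mean gradient carries no usable information about $v$, and the noise covariance supplies it.

\section{Main Result}

\subsection{Problem Setup}

The samples $(X_t,y_t)$ are independent copies of $(X,y)$, where $X$ is uniform on $\Sph$. The conditional law of $y$ depends only on $\langle v,X\rangle$, for an unknown unit vector $v$. The labels may be noisy or noiseless. We assume that
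\begin{equation}\label{eq:labels}
|y|\le B,\qquad \E[y^2]=1,\qquad \E[y\,p(X)]=0\ \text{ for every polynomial $p$ of degree at most }4.
\end{equation}
Define
\[
\lambda=1-d\,\E\big[y^2\langle v,X\rangle^2\big].
\]
Thus $\lambda>0$ when the labels tend to be larger where $|\langle v,X\rangle|$ is small.

The network has even width $m$ and is given by
\[
f(x;W)=\frac1{\sqrt m}\sum_{j=1}^m a_j\,\sigma(\langle w_j,x\rangle),
\]
where $w_j$ is the $j$-th row of $W$. We assume that $\sigma$ is $C^5$ and that $\sigma_1\sigma_2\ne0$, where $\sigma_i=\sigma^{(i)}(0)$. Softplus, GELU and SiLU are examples.

As in the simulations of \cite{xz}, the initialization is symmetric, the outer weights are fixed, and the step size is constant. For $j\le m/2$, draw independent $g_j\sim N(0,I_d)$ and set
\[
a_j=-a_{j+m/2}=1,\qquad w_j(0)=w_{j+m/2}(0)=r\,g_j,\qquad r=(\eta/m)^{2/5}.
\]
One-pass SGD under the quadratic loss is the recursion
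\begin{equation}\label{eq:sgd}
w_j(t+1)=w_j(t)+\frac{\eta\,a_j}{\sqrt m}\big(y_t-f(X_t;W(t))\big)\,\sigma'(\langle w_j(t),X_t\rangle)\,X_t .
\end{equation}

\subsection{Main Theorem}

\begin{theorem}\label{thm:main}
Fix $\sigma$, $B$ and $\lambda_0>0$. There is a constant $K_0$, and for each $\varepsilon\in(0,1/2)$ a constant $K_\varepsilon$, with the following property. Suppose that \eqref{eq:labels} holds, $|\lambda|\ge\lambda_0$, $d\ge K_\varepsilon$, and
\begin{equation}\label{eq:width}
0<\eta\le\min\{1,\sigma_1^{-2}\},\qquad m\ge\max\{K_\varepsilon d,\ \eta\,d^{K_0}\}.
\end{equation}
Let $T_*=md\log d/(|\lambda|\sigma_2^2\eta^2)$. With probability at least $1-e^{-d/K_\varepsilon}$, the following statements hold.
\begin{enumerate}
\item[(a)] Let $t=\lceil T_*/\log d\rceil$. Let $\hat v$ be the first right singular vector of $W(t)$ if $\lambda>0$, and the last one if $\lambda<0$. Then $|\langle\hat v,v\rangle|\ge1-\varepsilon$.
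\item[(b)] If $\lambda>0$, then $|W(t)v|^2\le\varepsilon\|W(t)\|_{\rm F}^2$ for every $t\le(1-\varepsilon)T_*$.
\item[(c)] If $\lambda>0$, then for every $t\in[(1+\varepsilon)T_*,2T_*]$, at least $(1-\varepsilon)m$ neurons satisfy
\[
|\langle w_j(t),v\rangle|\ge(1-\varepsilon)\,|w_j(t)|>0 .
\]
\end{enumerate}
\end{theorem}

The constants do not involve the information exponent. This gives the following separation, proved in Appendix \ref{app:lower}. A correlational query with tolerance $\alpha$ returns $\E[y\phi(X)]$ up to an error $\alpha$, for a chosen $\phi$ with $\E[\phi(X)^2]\le1$.

\begin{corollary}\label{cor:sep}
For all large $d$ and every $k\ge5$, there is a step function $G$ such that the noiseless labels $y=f_v^*(X)=G(\sqrt d\langle v,X\rangle)$ have the following properties. Let $v$ be uniform on $\Sph$ and let $N=(d-1)^k/k!$.
\begin{enumerate}
\item[(i)] Theorem \ref{thm:main} applies with $B=2$ and $\lambda\ge3/4$. Hence SGD with a step size independent of $d$ aligns the neurons with $v$ using width and sample size at most $d^{K}$, where $K$ depends only on $\sigma$.
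\item[(ii)] Every kernel method with a fixed kernel and $n$ samples has expected squared prediction error at least $1-n/N$.
\item[(iii)] For any algorithm making $n$ correlational queries with tolerance $\alpha$, the answer $0$ is valid for all its queries with probability at least $1-n/(\alpha^2N)$.
\end{enumerate}
\end{corollary}

\begin{remark}
The mechanism is as follows. The network cannot fit the labels, so they act as noise and keep the quadratic part of $f$ fluctuating around zero. At second order, these fluctuations shrink the weights in a direction $\xi$ at a rate proportional to $\E[y^2\langle\xi,X\rangle^2]$, up to a term common to all directions. If $\lambda>0$, the direction $v$ is shrunk least. The square of the label thus enters the dynamics, although no sample is used twice.
\end{remark}

\begin{remark}
The common term multiplies the covariance of the neurons by $\exp(-\gamma\sigma_2^2\eta^2t/(md))$, where
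\[
\gamma=\frac{2}{2-\eta\sigma_1^2}\Big(1+\frac{\sigma_1\sigma_3}{\sigma_2^2}\Big)+O(1/d).
\]
For softplus and GELU the weights shrink as they align. For $\sigma(z)=\tanh(z+z_0)$ with $0<\tanh^2z_0<1/5$, they grow.
\end{remark}

\begin{remark}\label{rmk:scope}
The weights remain small up to time $2T_*$, so the network has not yet fitted the labels. What is left is a one-dimensional regression on $\sqrt d\langle\hat v,X\rangle$. For an $L$-Lipschitz link $G$, replacing $v$ by the appropriate one of $\pm\hat v$ costs at most $2L^2\varepsilon$ in squared error. We do not prove that continuing \eqref{eq:sgd} performs this regression, so the conjecture of \cite{abm}, which concerns the loss, is not settled here. The exponent $K_0$ is large and has not been optimized.
\end{remark}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

Constants $K$ and those in $O(\cdot)$ depend only on $\sigma$, $B$ and $\lambda_0$. Let $\beta=K_1\sqrt{d/m}+(\log d)/d$ for a large absolute constant $K_1$. By increasing $K_\varepsilon$, we may take $d$ as large and $\beta$ as small as needed. In Sections \ref{sec:overview} and \ref{sec:prop} we condition on an initialization in the event $\Omega$ defined below. Section \ref{sec:omega} bounds its probability.

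\subsection{Proof Overview}\label{sec:overview}

\paragraph{Variables.}
Set
\[
\theta=(\eta/m)^{1/10},\qquad \kappa=\eta/\sqrt m,\qquad h=\kappa^2,\qquad T=\lfloor2T_*\rfloor,\qquad s_t=\sigma_2^2ht/d .
\]
Then
\begin{equation}\label{eq:scales}
r=\theta^4,\qquad \kappa=\theta r\sqrt\eta,\qquad \theta r\le\sqrt\eta\le1,\qquad r^3\le\theta^2\kappa .
\end{equation}
Let $\langle\cdot\rangle_\pm$ denote the average over the neurons with $a_j=\pm1$. Define vectors $u_j,\nu,b$ and symmetric matrices $C,Z$ by
\[
w_j=r\,(u_j+\nu+a_j\theta b),\qquad \langle u\rangle_\pm=0,\qquad C^\pm:=\langle uu^\top\rangle_\pm=C\pm\theta Z .
\]
Initially $b=0$ and $Z=0$. At all times,
\begin{equation}\label{eq:gram}
\frac{W^\top W}{mr^2}=C+\nu\nu^\top+\theta^2bb^\top .
\end{equation}
Up to powers of $d$, the vector $b$ relaxes in $1/\eta$ steps, the matrix $Z$ relaxes in $\theta^2/h$ steps, and $C$ and $\nu$ move in $1/h$ steps. To follow individual neurons, we use
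\[
H_{jk}=u_j^\top(C^{a_j})^{-1}u_k\qquad(a_j=a_k).
\]
These numbers do not change when one invertible linear map is applied to all the $u_j$ of a sign class.

Let $\Omega$ be the event that
\[
\|C_0-I\|\le\beta,\qquad |\nu_0|\le\beta,\qquad \max_j|g_j|^2\le K_1(d+\log m),
\]
and that every slab $\{g:|\langle\xi,g\rangle-c|\le a\}$ with $|\xi|=1$ contains at most a fraction $a+\beta$ of the $g_j$.

\paragraph{The averaged drift.}
Write $P=XX^\top$. On symmetric matrices define
\[
\cS Y=\E[(X^\top YX)P]=\frac{2Y+(\tr Y)I}{d(d+2)},\qquad \cC Y=\{Y,C\}.
\]
The eigenvalues of $\cS$ are $1/d$ on $I$ and $2/(d(d+2))$ on traceless matrices. Hence $\mathcal A=2/d-\eta\sigma_1^2\cS\succeq1/d$. Put
\[
\Sigma=\mathcal A^{-1}\E[y^2P],\qquad M=\cS\Sigma,\qquad \psi(x)=\E[y^2\mid X=x]+\eta\sigma_1^2\,x^\top\Sigma x .
\]
Here $\Sigma$ will be the time average of $bb^\top$, and $\psi$ that of the squared residual. By symmetry,
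\[
d\,\E[y^2P]=I-\frac{\lambda d}{d-1}\Big(vv^\top-\frac Id\Big).
\]
With $\chi=2/(2-\eta\sigma_1^2)$, this gives $\Sigma=\frac\chi2I+O(1)(vv^\top-I/d)$. So $\psi$ is a function of $\langle v,x\rangle$ with $0\le\psi\le K$, and
\begin{equation}\label{eq:second}
d\,\E[\psi(X)P]=\gamma_1I-\big(\lambda+O(1/d)\big)vv^\top,\qquad 2dM=\gamma_2I+O(1/d)\,vv^\top,
\end{equation}
where $\gamma_1,\gamma_2=\chi+O(1/d)$. Let $\gamma=\gamma_1+\gamma_2\sigma_1\sigma_3/\sigma_2^2$.

Let $\cN=\E[\psi(X)P\otimes P]$. For $C\succ0$, let $\cK(C)$ solve the Lyapunov equation
\begin{equation}\label{eq:lyap}
\cL_C(\cK):=\tfrac12(\cC\cS\cK+\cK\cS\cC)=\cC\cN\cC .
\end{equation}
The operator $\cC\cS$ is conjugate, through $\cS^{1/2}$, to a positive definite operator. Therefore
\begin{equation}\label{eq:inverse}
\cL_C^{-1}(\mathcal Q)=\int_0^\infty e^{-a\cC\cS/2}\,\mathcal Q\,e^{-a\cS\cC/2}\,da ,
\end{equation}
and $\cK(C)\succeq0$. Let $\bar Z$ be a random symmetric matrix with $\E[\bar Z\otimes\bar Z]=\cK(C)$, and define
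\[
F(C)=d\Big(-\tfrac12\E\{\cS\bar Z,\bar Z\}+\E[\psi(X)PCP]-\frac{\sigma_1\sigma_3}{\sigma_2^2}\{M,C\}\Big).
\]

\paragraph{Stopping time.}
Let $\Lambda=\theta^{-c_0}$. Let $\sT$ be the minimum of $T$ and the first time at which one of the following bounds fails:
\begin{equation}\label{eq:stop}
\Lambda^{-1}I\preceq C\preceq\Lambda I,\qquad |\nu|\le\Lambda,\qquad \max_j|u_j|\le\Lambda,\qquad |b|\le\Lambda^5,\qquad \|Z\|\le\Lambda^{N_0}.
\end{equation}
For a positive scalar $V$, we write $U\prec V$ or $U=\Op(V)$ if the norm of $U$ is at most $\Lambda^NV$ for an absolute constant $N$.

The constants are chosen in the following order. The absolute constant $N_0$ is fixed in Section \ref{sec:prop}. Next, $c_0$ is taken so small that $\Lambda^N\le\theta^{-1/2}$ for each of the finitely many $N$ that occur. Finally, $K_0$ is taken so large that \eqref{eq:width} implies
\[
\Lambda\ge d^{10+4|\gamma|/\lambda_0}.
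\]
In particular, $d$, $hT$ and $e^{|\gamma|s_T}$ are all $\prec1$. By \eqref{eq:inverse}, and since $\cL_C$ is linear in $C$, the maps $C\mapsto\cL_C^{-1}$ and $F$ are $\prec1$ together with their first two derivatives whenever the spectrum of $C$ lies in $[(2\Lambda)^{-1},2\Lambda]$.

The probabilistic part of the proof is the following statement.

\begin{proposition}\label{prop:avg}
With conditional probability at least $1-e^{-\Lambda/2}$, for all $t\le\sT$ we have $|b_t|\le\Lambda^4$, $\|Z_t\|\le\Lambda^{N_0-1}$, and
\begin{align}
C_t&=C_0+\frac{\sigma_2^2h}{d}\sum_{n<t}F(C_n)+\Op(\theta),\label{eq:Cavg}\\
\nu_t&=\nu_0-h(\sigma_2^2+\sigma_1\sigma_3)\sum_{n<t}M\nu_n+\Op(\theta),\label{eq:nuavg}\\
H_{jk}(t)&=H_{jk}(0)+\Op(\theta)\qquad\text{whenever }a_j=a_k.\label{eq:Havg}
\end{align}
\end{proposition}

Two deterministic lemmas describe the flow of $F$. In both, matrices are written in an arbitrary orthonormal eigenbasis of the current state. The eigenvalues are $c_1\ge\dots\ge c_d$, and $v_1,\dots,v_d$ are the coordinates of $v$ in that basis.

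\begin{lemma}\label{lem:F}
For every positive definite $C$, there are numbers $\omega_{il}$ between $c_i$ and $c_l$ such that
\[
\big(F(C)+\gamma C\big)_{il}=v_iv_l\Big(\lambda\,\omega_{il}+O\Big(\frac{c_i+c_l}{d}\Big)\Big).
\]
\end{lemma}

\begin{lemma}\label{lem:ode}
Let $D(\tau)$, $0\le\tau\le\tau_1\le2\log d$, be a Lipschitz path of positive definite matrices with $\|D(0)-I\|\le2\beta$. Suppose that for almost every $\tau$,
\begin{equation}\label{eq:ode}
\dot D_{il}=v_iv_l\Big(\omega_{il}+O\Big(\frac{c_i+c_l}{d}\Big)\Big)+O(d^{-10}),
\end{equation}
with $\omega_{il}$ between $c_i$ and $c_l$. Then $\frac12\le c_d\le c_1\le2e^\tau$ throughout. For $\tau\ge1$,
\[
v_1^2\ge1-K\beta,\qquad c_1\ge e^{(1-K\beta)\tau},\qquad c_2\le e^{K\beta\tau},\qquad \sum_{l\ge2}c_l\le4d .
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Work on the event of Proposition \ref{prop:avg}. Let $\tilde C(s)$ be the piecewise linear path whose value at $s_t$ is the right side of \eqref{eq:Cavg} without its error term. Then $\tilde C(s_t)-C_t\prec\theta$ and $\tilde C'=F(\tilde C)+\Op(\theta)$. Put $\tau=|\lambda|s$, so that $t=T_*$ corresponds to $\tau=\log d$. Define
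\[
D=e^{\gamma s}\tilde C\quad\text{if }\lambda>0,\qquad D=(e^{\gamma s}\tilde C)^{-1}\quad\text{if }\lambda<0 .
\]
By Lemma \ref{lem:F}, $D$ satisfies \eqref{eq:ode}. For $\lambda<0$ we use that $\omega_{il}/(c_ic_l)$ lies between $1/c_i$ and $1/c_l$.

We first show that $\sT=T$. By Lemma \ref{lem:ode} and the choice of $K_0$, the spectrum of $C_t$ lies in $[\Lambda^{-1/2},\Lambda^{1/2}]$ for $t\le\sT$. By \eqref{eq:Havg},
\[
|u_j|^2\le\|C^{a_j}\|\,H_{jj}\le K\Lambda^{1/2}(d+\log m)<\Lambda^2 .
\]
By \eqref{eq:second}, the drift matrix in \eqref{eq:nuavg} is $-\frac\gamma2I+O(1/d)$ per unit of $s$. Variation of constants gives
\begin{equation}\label{eq:means}
e^{\gamma s_t/2}\big(|\nu_t|+\theta|b_t|\big)\le3\beta .
\end{equation}
So no bound in \eqref{eq:stop} fails at time $\sT$, and $\sT=T$.

By \eqref{eq:gram} and \eqref{eq:means}, the matrix $e^{\gamma s_t}W^\top W/(mr^2)$ is within $O(\beta)$ in operator norm of $D$ if $\lambda>0$, and of $D^{-1}$ if $\lambda<0$. At the time in (a) we have $1\le\tau\le1+\beta$. By Lemma \ref{lem:ode}, the relevant extreme eigenvalue is separated from the others by a constant, and its eigenvector has squared overlap at least $1-K\beta$ with $v$. The Davis--Kahan inequality gives (a). For (b), the ratio in question is at most $K(c_1+1)/d\le Kd^{-\varepsilon}$.

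For (c), let $p$ be the top eigenvector of $D$ and let $\tilde w_j=e^{\gamma s_t/2}w_j/r$. By Lemma \ref{lem:ode}, $c_1\ge d^{1+\varepsilon/2}$, and the components of the $\tilde w_j$ orthogonal to $p$ have mean square at most $5d$. Hence all but $\varepsilon m/2$ of these components have squared length at most $10d/\varepsilon$.

It remains to bound the components along $p$ from below. Fix a sign class and put
\[
\phi_j=\frac{\langle p,u_j\rangle}{(p^\top C^\pm p)^{1/2}} .
\]
Then $\langle\phi^2\rangle_\pm=1$, and $\phi_j$ is the class average over $k$ of $H_{jk}(t)\phi_k$. By \eqref{eq:Havg}, $\phi_j=\langle\xi,u_j(0)\rangle+\Op(\theta)$ for a vector $\xi$ that does not depend on $j$. Taking mean squares shows that $|\xi|\ge1/2$. By the slab condition in $\Omega$, at most a fraction $\varepsilon/4+\beta\le\varepsilon/2$ of the class has $|\phi_j|\le\varepsilon/10$. For the other neurons, \eqref{eq:means} gives $|\langle p,\tilde w_j\rangle|\ge\varepsilon\sqrt{c_1}/20$.

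Thus at least $(1-\varepsilon)m$ neurons make an angle $O(\varepsilon^{-3/2}d^{-\varepsilon/4})$ with the line through $p$. Since $\langle p,v\rangle^2\ge1-K\beta$, this proves (c). The probability bound follows from Proposition \ref{prop:avg} and Section \ref{sec:omega}.
\end{proof}

\subsection{Proof of Proposition \ref{prop:avg}}\label{sec:prop}

We use the perturbed test function method \cite{psv}, first for $b$ and then for $Z$. All increments below are taken at times $t<\sT$.

If an adapted process satisfies $\delta U\prec V$ for a deterministic $V$, then Azuma's inequality and $T\prec\kappa^{-2}$ give
\begin{equation}\label{eq:azuma}
U_t-U_0-\sum_{n<t}\E_n[\delta U]\prec V/\kappa\qquad\text{for all }t\le\sT,
\end{equation}
except with probability $e^{-\Lambda}$. We use this for polynomially many (in $\Lambda$) processes. The total failure probability, including that of Lemma \ref{lem:exc} below, is at most $e^{-\Lambda/2}$.

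Call an adapted scalar process $G$ \emph{slow} if
\[
G\prec1,\qquad \delta G\prec r\sqrt\eta,\qquad \E_t[\delta G]\prec r\eta .
\]
By Taylor's formula, a function of slow processes is slow if it is $\prec1$ together with its first two derivatives. Averages of slow processes are slow. The symbol $\osc$ denotes any array whose entries are linear combinations, with slow coefficients, of the entries of $b$ and of $bb^\top-\Sigma$.

The next lemma records the result of expanding \eqref{eq:sgd}. We write $(X,y)$ for the current sample and $e=y-f(X;W(t))$ for its residual.

\begin{lemma}\label{lem:inc}
The entries of $u_j,\nu,C,Z$ are slow. Moreover,
\begin{align}
\delta b&=\sqrt\eta\,\sigma_1\big(y-\sqrt\eta\,\sigma_1\langle b,X\rangle\big)X+q',&&q'\prec r\sqrt\eta,\quad \E_tq'\prec r\eta,\label{eq:db}\\
\delta u_j&=\kappa e\big(a_j\sigma_2+\theta r\sigma_3\langle b,X\rangle\big)Pu_j+q_j,&&q_j\prec\kappa r,\quad \E_tq_j=h\big[\theta^{-1}\osc+\Op(\theta)\big].\label{eq:du}
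\end{align}
We have $\delta\nu\prec\kappa\theta$, $\delta C\prec\kappa\theta$, $\delta Z\prec\kappa/\theta$, and
\begin{align}
\E_t[\delta\nu]&=h\big[-(\sigma_2^2+\sigma_1\sigma_3)M\nu+\osc+\Op(\theta)\big],\label{eq:dnu}\\
\E_t[\delta Z]&=h\theta^{-2}\big[-\tfrac12\sigma_2^2\,\cC\cS Z+\osc+\Op(\theta)\big],\label{eq:dZ}\\
\E_t[\delta Z\otimes\delta Z]&=h\theta^{-2}\big[\sigma_2^2\,\cC\cN\cC+\osc+\Op(\theta)\big],\label{eq:dZZ}\\
\E_t[\delta C]&=h\big[-\tfrac12\sigma_2^2\{\cS Z,Z\}+\sigma_2^2\E[\psi PCP]-\sigma_1\sigma_3\{M,C\}+\theta^{-1}\osc+\Op(\theta)\big].\label{eq:dC}
\end{align}
Both $\theta\,\delta Z/\kappa$ and the term $\osc$ in \eqref{eq:dZ} are bounded by a power of $\Lambda$ that does not depend on $N_0$.
\end{lemma}

\paragraph{\emph{First step: bounding the fast variables.}}
We use a drift criterion of the kind in \cite{hajek}.

\begin{lemma}\label{lem:exc}
Let $L\ge1$ and $\rho>0$. Let $Y_t\ge0$ be adapted, with $Y_0=0$ and $\delta Y\le L$. Suppose that whenever $Y_t\ge L$, we have $\delta Y\le\Xi$ for a variable with $|\Xi|\le L\sqrt\rho$ and $\E_t\Xi\le-\rho/L$. Then $Y_t\le L^3\Lambda$ for all $t\le\sT$, except with probability $9T^2e^{-\Lambda}$.
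\end{lemma}

By \eqref{eq:db}, $\eta\sigma_1^2\le1$ and the inequality $z^2\ge2|z|-1$,
\[
\delta|b|^2\le-2\eta\sigma_1^2|\langle b,X\rangle|+2\sqrt\eta\,\sigma_1(1-\eta\sigma_1^2)\,y\langle b,X\rangle+2\langle b,q'\rangle+K\eta .
\]
For $|b|\ge d$, let $\Xi$ be the right side divided by $2|b|$. Then $\delta|b|\le\Xi$ and $|\Xi|\le K\sqrt\eta$. The term containing $y$ has mean zero, and $\E|\langle b,X\rangle|\ge|b|/(2\sqrt d)$, so $\E_t\Xi\le-\eta/d$. Also $\delta|b|\le K$ always, because $I-\eta\sigma_1^2P$ is a contraction. Lemma \ref{lem:exc} with $L=d$ and $\rho=\eta$ gives $|b_t|\le\Lambda^4$.

Now let $Y=\langle Z,\cS Z\rangle^{1/2}$ and $\rho=h/\theta^2\le1$. We have $\langle\cS Z,\cC\cS Z\rangle\ge Y^2/(d^2\Lambda)$. By Lemma \ref{lem:inc}, for some $N$ independent of $N_0$,
\[
|\delta Y|\le\Lambda^N\sqrt\rho,\qquad \E_t[\delta(Y^2)]\le\rho\big(-\Lambda^{-N}Y^2+\Lambda^N(Y+1)\big).
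\]
Since $\delta Y\le\delta(Y^2)/(2Y)$, Lemma \ref{lem:exc} applies with $\Xi=\delta Y$ and $L=\Lambda^{2N+1}$. Hence $\|Z_t\|\le dL^3\Lambda\le\Lambda^{6N+5}$. We take $N_0=6N+6$.

\paragraph{\emph{Second step: averaging over $b$.}}
By \eqref{eq:db} and \eqref{eq:labels},
\[
\E_t[\delta b]=-\frac{\eta\sigma_1^2}{d}\,b+\Op(r\eta),\qquad
\E_t[\delta(bb^\top)]=-\eta\sigma_1^2\,\mathcal A(bb^\top-\Sigma)+\Op(r\eta).
\]
Let $\varphi$ be an entry of $b$ or of $bb^\top-\Sigma$. Since $\mathcal A^{-1}\prec1$, there is a polynomial $\Phi(b)\prec1$ with
\[
\delta\Phi\prec\sqrt\eta,\qquad \E_t[\delta\Phi]=-\eta\varphi+\Op(r\eta).
\]
If $G$ is slow, then $\delta(G\Phi)\prec\sqrt\eta$ and $\E_t[\delta(G\Phi)]=-\eta G\varphi+\Op(r\eta)$. Apply \eqref{eq:azuma} to $G\Phi$ and multiply by $h/\eta$. The boundary and martingale terms are then $\prec\kappa/\sqrt\eta=\theta r$. Therefore
\begin{equation}\label{eq:osc}
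h\sum_{n<t}\osc_n\prec r=\theta^4\qquad\text{for all }t\le\sT .
\end{equation}

\paragraph{\emph{Third step: averaging over $Z$.}}
By \eqref{eq:dZ}, \eqref{eq:dZZ} and \eqref{eq:lyap},
\[
\theta^2\,\E_t[\delta(Z\otimes Z)]=h\big[-\sigma_2^2\,\cL_C\big(Z\otimes Z-\cK(C)\big)+\osc+\Op(\theta)\big].
\]
Let $\Psi=\cL_C^{-1}(Z\otimes Z)$. Then $\Psi\prec1$ and $\delta\Psi\prec\kappa/\theta$. The change of $C$ contributes $\Op(h/\theta)$ to $\E_t[\delta\Psi]$. Indeed, $\E_t[\delta C]\prec h/\theta$, and the product of $\delta C$ with $\delta C$ or $\delta Z$ is $\prec h$. Hence
\[
\theta^2\,\E_t[\delta\Psi]=h\big[-\sigma_2^2\big(Z\otimes Z-\cK(C)\big)+\osc+\Op(\theta)\big].
\]
Applying \eqref{eq:azuma} to $\theta^2\Psi$ and using \eqref{eq:osc}, we obtain
\begin{equation}\label{eq:ZZ}
h\sum_{n<t}\big(Z_n\otimes Z_n-\cK(C_n)\big)\prec\theta\qquad\text{for all }t\le\sT .
\end{equation}

\paragraph{\emph{Fourth step: the slow variables.}}
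By \eqref{eq:azuma}, the martingale parts of $C$ and $\nu$ are $\prec\theta$. The matrix $\{\cS Z,Z\}$ is a fixed linear function of $Z\otimes Z$. So summing \eqref{eq:dC} and using \eqref{eq:osc} and \eqref{eq:ZZ} gives \eqref{eq:Cavg}. Likewise, \eqref{eq:dnu} and \eqref{eq:osc} give \eqref{eq:nuavg}.

Finally, fix a sign class. By \eqref{eq:du},
\[
u_j(t+1)=(I+\alpha P)\big(u_j+q_j+\Op(hr)\big),
\]
where the scalar $\alpha\prec\kappa$ is common to the class. The first factor does not affect $H_{jk}$. With $Q=(C^\pm)^{-1}$, it follows that
\[
\delta H_{jk}=q_j^\top Qu_k+u_j^\top Qq_k-u_j^\top Q\,\langle qu^\top+uq^\top\rangle_\pm\,Qu_k+\Op(hr).
\]
Thus $\delta H_{jk}\prec\kappa r$ and $\E_t[\delta H_{jk}]=h[\theta^{-1}\osc+\Op(\theta)]$. Now \eqref{eq:azuma} and \eqref{eq:osc} give \eqref{eq:Havg}. \qed

\subsection{The event $\Omega$ occurs with high probability}\label{sec:omega}

The vector $\nu_0$ and the matrix $C_0$ are the sample mean and covariance of $m/2$ standard Gaussian vectors. The first three conditions in $\Omega$ therefore hold with probability $1-O(e^{-d})$, by the Gaussian norm and covariance bounds in \cite[Chapters 3 and 4]{versh}.

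For the slabs we use the argument of \cite[Section 4.3]{xz}. A slab is an intersection of two half-spaces, so slabs have VC dimension $O(d)$. By \cite[Theorem 8.3.23]{versh}, the largest difference between empirical and Gaussian mass over all slabs has expectation $O(\sqrt{d/m})$. By McDiarmid's inequality, it exceeds its expectation by $\sqrt{d/m}$ with probability at most $e^{-d}$. A slab of half-width $a$ has Gaussian mass at most $a$. Hence $\mathbb P[\Omega]\ge1-O(e^{-d})$.

\section{Conclusion}

On a stream longer than the number of parameters, the noise of one-pass SGD reshapes the first layer of an overparametrized network in a way that depends on the labels. This aligns the neurons with a hidden direction in polynomial time, even when the correlations of the labels carry no usable signal. It remains open whether the same holds for ReLU at the standard initialization scale, and whether continued training goes on to fit the link function for activations under which the weights grow.

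\appendix
\section{Proofs of Technical Lemmas in Section \ref{sec:proof}}

\subsection{Proof of Lemma \ref{lem:F}}

Let $A=\cC^{-1}\bar Z$ and $Y=\frac12\cS\bar Z$. Multiplying \eqref{eq:lyap} by $\cC^{-1}$ on both sides gives
\begin{equation}\label{eq:YA}
\E[Y_{ij}A_{kl}+A_{ij}Y_{kl}]=\E[\psi(X)X_iX_jX_kX_l].
\end{equation}
Put $R=\E[YA]$. Contracting \eqref{eq:YA} gives
\[
\E[YCA+ACY]=\E[\psi PCP],\qquad R+R^\top=\E[\psi P].
\]
Since $\bar Z=AC+CA$, the first identity yields
\begin{equation}\label{eq:FR}
F(C)=-d\,(RC+CR^\top)-\frac{d\,\sigma_1\sigma_3}{\sigma_2^2}\{M,C\}.
\end{equation}
The second identity and \eqref{eq:second} give the diagonal entries in the lemma.

Now fix $i\ne l$ and let $N_k=\E[\psi(X)X_iX_lX_k^2]$. The quartic form $\xi\mapsto\E[\psi(X)\langle\xi,X\rangle^4]$ is invariant under orthogonal maps fixing $v$. It therefore equals
\[
3\alpha_0|\xi|^4+6\alpha_1|\xi|^2\langle v,\xi\rangle^2+\alpha_2\langle v,\xi\rangle^4 .
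\]
Its values on unit vectors are $O(d^{-2})$, so $\alpha_0,\alpha_1,\alpha_2=O(d^{-2})$. By polarization,
\[
N_k=v_iv_l\big(\alpha_1(1+2\cdot\mathbf 1_{\{k\in\{i,l\}\}})+\alpha_2v_k^2\big).
\]
Contracting two indices of the tensor and comparing with \eqref{eq:second} gives $(d+4)\alpha_1+\alpha_2=-\lambda/d+O(d^{-2})$. Hence $\alpha_1=-\lambda/d^2+O(d^{-3})$.

In the eigenbasis of $C$,
\[
d(d+2)\,Y_{ik}=(c_i+c_k)A_{ik}+\mathbf 1_{\{i=k\}}\sum_jc_jA_{jj}.
\]
For $k\notin\{i,l\}$, equation \eqref{eq:YA} thus gives
\[
\E[Y_{ik}A_{kl}]=\frac{c_i+c_k}{c_i+c_l+2c_k}\,N_k .
\]
To treat $k\in\{i,l\}$, set $z_k=\E[A_{kk}A_{il}]/(d(d+2))$ for all $k$, and $\bar z=\sum_jc_jz_j$. By \eqref{eq:YA},
\[
(2c_k+c_i+c_l)z_k+\bar z=N_k .
\]
With $\pi_k=c_k/(2c_k+c_i+c_l)>0$, we get $\bar z\,(1+\sum_k\pi_k)=\sum_k\pi_kN_k$. Hence $|\bar z|\le\max_j|N_j|$ and $(c_i+c_l)|z_k|\le2\max_j|N_j|$. The two remaining terms,
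\[
\E[Y_{il}A_{ll}]=(c_i+c_l)z_l,\qquad \E[Y_{ii}A_{il}]=N_i-(c_i+c_l)z_i,
\]
are therefore $O(|v_iv_l|/d^2)$. Summing over $k$ gives
\[
-d\,R_{il}=v_iv_l\big(\lambda\,p_{il}+O(1/d)\big),\qquad p_{il}=\frac1d\sum_k\frac{c_i+c_k}{c_i+c_l+2c_k}.
\]
Since $p_{il}+p_{li}=1$, the number $\omega_{il}=p_{il}c_l+p_{li}c_i$ lies between $c_i$ and $c_l$. Substituting in \eqref{eq:FR} and using \eqref{eq:second} for $M$ completes the proof. \qed

\subsection{Proof of Lemma \ref{lem:ode}}

The ordered eigenvalues are Lipschitz. At almost every time, their derivatives are the diagonal entries of $\dot D$ in an eigenbasis that diagonalizes the compression of $\dot D$ to each eigenspace. Let $x_i=\log(c_i(\tau)/c_i(0))$. As long as $c_d\ge1/2$, equation \eqref{eq:ode} gives
\[
\dot x_i=v_i^2(1+O(1/d))+O(d^{-10}).
\]
Hence
\begin{equation}\label{eq:logs}
x_i\ge-d^{-9},\qquad \sum_ix_i=\tau+O(\beta).
\end{equation}
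By continuity, $c_d\ge1/2$ throughout, and $c_1\le(1+K\beta)e^\tau$.

Let $J=v^\top D^{-1}v\le2$. Since $\omega_{il}/(c_ic_l)\ge1/c_1$,
\[
-\dot J=\sum_{i,l}\frac{v_iv_l}{c_ic_l}\dot D_{il}\ge\frac1{c_1}-\frac Kd\ge e^{-\tau}-K\beta .
\]
So $J(1)\le e^{-1}+K\beta$, and $c_1(1)\ge1/J(1)\ge e-K\beta$. By \eqref{eq:logs}, this forces $c_2(1)\le1+K\beta$. The inequality $J\ge v_1^2/c_1+(1-v_1^2)/c_2$ then gives $v_1(1)^2\ge1-K\beta$.

Continue from $\tau=1$ for as long as $c_1\ge2c_2$. The top eigenvector is then Lipschitz, and first-order perturbation theory gives
\[
\frac{d}{d\tau}v_1^2=2v_1\sum_{l\ge2}\frac{v_l\dot D_{1l}}{c_1-c_l}
=2v_1^2\sum_{l\ge2}\frac{v_l^2\,\omega_{1l}}{c_1-c_l}+O(1/d)\ge-\frac Kd .
\]
Since $\tau/d\le2\beta$, the bound $v_1^2\ge1-K\beta$ persists. Thus $x_1\ge(1-K\beta)\tau$, and \eqref{eq:logs} gives $\sum_{l\ge2}\max\{x_l,0\}\le K\beta\tau$. In particular $c_1/c_2\ge e^{(1-K\beta)\tau}>2$, so these bounds hold up to $\tau_1$. Finally, convexity of the exponential gives
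\[
\sum_{l\ge2}c_l\le2\big(d+e^{K\beta\tau}\big)\le4d .
\]
This completes the proof. \qed

\subsection{Proof of Lemma \ref{lem:inc}}

Write $z_j=\langle w_j,X\rangle\prec r$, and set
\[
\ell=\langle b,X\rangle,\qquad g=\tfrac12X^\top ZX+\ell\,\langle\nu,X\rangle .
\]
The function $\ell$ is odd in $X$, and $g$ is even. From the definitions,
\[
\frac1m\sum_ja_jz_j=r\theta\ell,\qquad \frac1m\sum_ja_jz_j^2=2r^2\theta g .
\]
Since $\sqrt m\,r\theta=\sqrt\eta$, Taylor expansion gives
\begin{equation}\label{eq:f}
f(X;W)=\sqrt\eta\,\big[\sigma_1\ell+\sigma_2rg+\Op(r\theta^3)\big].
\end{equation}
Let $p\prec1$ be a polynomial in $X$ of degree at most four whose coefficients are determined by the past. By \eqref{eq:labels} and \eqref{eq:f},
\begin{equation}\label{eq:ep}
\E_t[ep]=-\sqrt\eta\,\big[\sigma_1\E_t[\ell p]+\sigma_2r\,\E_t[gp]+\Op(r\theta^3)\big].
\end{equation}
The first term vanishes if $p$ is even. Also $e^2=(y-\sqrt\eta\sigma_1\ell)^2+\Op(r)$. So if the coefficients of $p$ are slow,
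\begin{equation}\label{eq:e2}
\E_t[e^2p]=\E_t[\psi p]+\osc+\Op(r).
\end{equation}
Write $\sigma'(z)=\sigma_1+\sigma_2z+\frac12\sigma_3z^2+\varrho(z)$, where $\varrho(z)=\frac16\sigma_4z^3+O(z^4)$. Then $\varrho(z_j)\prec r^3$. By \eqref{eq:ep} and \eqref{eq:scales},
\begin{equation}\label{eq:rem}
\frac\kappa r\,\E_t[e\,\varrho(z_j)X]\prec\kappa\sqrt\eta\,r^2+\kappa r^3\prec h\theta^2 .
\end{equation}

Taking class averages in \eqref{eq:sgd} gives the exact identities
\begin{align*}
\delta b&=\sqrt\eta\,e\,\frac1m\sum_j\sigma'(z_j)X,\\
\delta\nu&=\kappa\theta e\,(\sigma_2\ell+\sigma_3rg)X+\frac\kappa r\,e\,\frac1m\sum_ja_j\varrho(z_j)X,\\
\delta u_j&=\alpha_{a_j}Pu_j+q_j,\qquad \alpha_\pm=\kappa e\,(\pm\sigma_2+\theta r\sigma_3\ell).
\end{align*}
Here
\[
q_j=a_je\Big(\tfrac12\kappa r\sigma_3\,p_j+\frac\kappa r\,\varrho_j\Big)X,
\]
where $p_j$ and $\varrho_j$ are $\langle u_j+\nu,X\rangle^2$ and $\varrho(z_j)$, each with its class average subtracted.

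Put $\Theta^\pm=\langle qu^\top+uq^\top\rangle_\pm$. Then
\[
\delta C^\pm=\alpha_\pm\{P,C^\pm\}+\alpha_\pm^2PC^\pm P+\Theta^\pm+\Op(hr).
\]
Taking the sum and the difference over the two classes,
\begin{align}
\delta C&=\kappa\theta\sigma_2e\{P,Z\}+\kappa\theta r\sigma_3e\ell\{P,C\}+h\sigma_2^2e^2PCP+\tfrac12(\Theta^++\Theta^-)+\Op(h\theta),\label{eq:rawC}\\
\delta Z&=\frac\kappa\theta\,\sigma_2e\{P,C\}+\kappa\theta r\sigma_3e\ell\{P,Z\}+\frac{\Theta^+-\Theta^-}{2\theta}+\Op(h/\theta).\label{eq:rawZ}
\end{align}

The stated bounds on the increments can be read from these formulas. By \eqref{eq:ep} and \eqref{eq:rem}, the conditional means of $\delta u_j$, $\delta\nu$, $\delta C$ and $\delta Z$ are all $\prec r\eta$. Since $\kappa/\theta=r\sqrt\eta$, these four processes are slow. The same two estimates, with \eqref{eq:f}, give \eqref{eq:db}.

We now compute the means, using $\kappa\theta r\sqrt\eta=h$ throughout. For $q_j$,
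\[
\E_tq_j=-\frac{h}{2\theta}\,a_j\sigma_1\sigma_3\,\E_t[\ell p_jX]+\Op(h\theta^2).
\]
The leading term is linear in $b$ with slow coefficients, which proves \eqref{eq:du}. For $\nu$, the polynomial $\ell X$ is even, so
\[
\E_t[\delta\nu]=-h(\sigma_2^2+\sigma_1\sigma_3)\,\E_t[g\ell X]+\Op(h\theta^2).
\]
Since $\E_t[g\ell X]=\cS(bb^\top)\nu+\osc=M\nu+\osc$, this is \eqref{eq:dnu}.

The polynomials $\{P,C\}$ and $\{P,Z\}$ are even, and $\E_t[gP]=\frac12\cS Z+\osc$. Applying \eqref{eq:ep} to \eqref{eq:rawZ}, with \eqref{eq:du} for $\Theta^\pm$, gives \eqref{eq:dZ}. Next, $\delta Z=\frac\kappa\theta[\sigma_2e\,\cC P+\Op(r)]$, so \eqref{eq:e2} gives \eqref{eq:dZZ}. The first three terms of \eqref{eq:rawC} have conditional means
\[
-\tfrac12h\sigma_2^2\{\cS Z,Z\},\qquad -h\sigma_1\sigma_3\{M,C\},\qquad h\sigma_2^2\E[\psi PCP],
\]
each up to $h[\osc+\Op(\theta)]$. The fourth is handled by \eqref{eq:du}. This proves \eqref{eq:dC}.

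For the last assertion, $Z$ enters $\theta\,\delta Z/\kappa$ only through terms that are $\prec\theta$, and hence at most one. The term $\osc$ in \eqref{eq:dZ} involves only $b$, $\nu$, $C$ and the $u_j$, whose bounds in \eqref{eq:stop} do not contain $N_0$. \qed

\subsection{Proof of Lemma \ref{lem:exc}}

Let $a=L^{-3}$. If $t<\sT$ and $Y_t\ge L$, Hoeffding's lemma gives
\[
\E_te^{a\,\delta Y}\le\exp\big(-a\rho/L+a^2L^2\rho/2\big)\le1 .
\]
If $Y_t<L$, then $e^{aY_{t+1}}\le e^2$. Hence $\E e^{aY_{t\wedge\sT}}\le1+e^2t$. Markov's inequality and a union bound over $t\le T$ finish the proof. \qed

\section{Proof of Corollary \ref{cor:sep}}\label{app:lower}

Let $z=\sqrt d\langle v,X\rangle$ and $p=\mathbb P[|z|\le1/2]$. For large $d$ we have $p\ge1/4$. The Hobby--Rice theorem \cite{hr} states that, given finitely many integrable functions on an interval, some step function with values $\pm1$ is orthogonal to all of them. Apply it on $[-1/2,1/2]$ to $1,z,\dots,z^{k-1}$, each multiplied by the density of $z$. Let $G$ be the resulting function times $p^{-1/2}$, extended by zero.

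Then $|y|\le2$ and $\E[y^2]=1$. Also $\E[y^2z^2]\le1/4$, so $\lambda\ge3/4$. The conditional expectation given $z$ of a polynomial in $X$ is a polynomial in $z$ of no greater degree. Hence $y$ is orthogonal to every polynomial of degree less than $k$. Taking $\eta=\min\{1,\sigma_1^{-2}\}$ and $m=2\lceil d^{K_0+2}\rceil$ proves (i).

The lower bounds follow from a standard symmetry argument. The operator $\E_v[f_v^*\otimes f_v^*]$ on $L^2(\Sph)$ has trace one and commutes with rotations. It is therefore scalar on each space of spherical harmonics, and it vanishes in degrees below $k$. Each space of degree at least $k$ has dimension at least $\binom{d+k-2}{k}\ge N$. Thus
\[
\E_v\langle\phi,f_v^*\rangle^2\le1/N\qquad\text{whenever }\E[\phi(X)^2]\le1 .
\]
The predictor of a kernel method lies in the span of $n$ kernel sections, and this span is independent of $v$. Summing the bound over an orthonormal basis of the span proves (ii).

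For (iii), consider the queries that the algorithm makes when every answer is $0$. They are independent of $v$, so Markov's inequality and a union bound give the claim. \qed

\end{document}
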